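# Past the first order: The phase transition of higher-order and fractional total variation minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation (TV) minimization of order $\alpha$ recovers signals whose $\alpha$th difference is sparse. We determine its phase transition under Haar-distributed measurements, up to constants depending only on $\alpha$, for every signal and every real $\alpha>1/2$ outside $\{5/2,9/2,\dots\}$. The answer is a closed formula in the positions and signs of the variations, and it reveals two critical orders. The first is $\alpha=1$. A signal of length $n$ with $s\ge\sqrt n$ random variations needs on the order of $s\log(n/s)$ measurements for $\alpha\le1$, but $s^{1/\alpha}n^{1-1/\alpha}$ for every $\alpha>1$. The cause is a small number of close variations of opposite sign. The second is $\alpha=5/2$. Well-separated variations need on the order of $s\log(n/s)$ measurements below it, but only $O(s)$ above it, however large $n$ is.

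## I. Introduction

Compressed sensing asks when a structured signal $x\in\mathbb R^n$ can be computed from $m<n$ linear measurements $y=Ax$ [1], [2]. In the analysis model, the structure is the sparsity of $\Omega x$ for a given operator $\Omega$. We study difference operators. Regard vectors in $\mathbb R^n$ as $n$-periodic functions on $\mathbb Z$, and define the cyclic difference of order $\alpha$ by
$$(\Gamma x)(i)=\sum_{j\ge0}(-1)^j\binom{\alpha}{j}x(i+j).$$
Let $\Omega$ consist of the first $N$ rows of $\Gamma$, where $n\geq2$ and $n-\lceil\alpha\rceil\le N\le n$. TV minimization of order $\alpha$ is
$$\mathsf P_\alpha:\qquad \min_{z\in\mathbb R^n}\|\Omega z\|_1\quad\text{s.t.}\quad Az=y .$$
For integer $\alpha$ and $N=n-\alpha$, the matrix $\Omega$ is the usual non-periodic difference matrix. This gives ordinary TV when $\alpha=1$, and the penalty of trend filtering [3] in general. The choice $N=n$ gives periodic fractional TV. We call the indices in the support of $\Omega x$ the *variations* of $x$.

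When the null space of $A$ is Haar distributed, $\mathsf P_\alpha$ passes from failure to success as $m$ crosses the statistical dimension of a descent cone [4]. For $\alpha=1$, Daei, Haddadi and Amini [5] estimate this threshold by counting local configurations of variations. They find that adjacent variations of opposite sign weigh most, and they test their bound on random supports.

A random pattern with $s$ variations has only about $s^2/(2n)$ such pairs, a negligible share when $s\ll n$. *Can these few pairs decide the phase transition of a typical signal?* We show that they do not at order one, and that they do at every order above one.

### A. Prior Works

Cai and Xu [6] show that the worst-case sample complexity at order one is $\sqrt{sn}$, up to a logarithm. Zhang et al. [7] prove that the first-order threshold is within an additive constant of an optimally tuned denoising risk.

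Genzel et al. [8] show that $O(s\log^2n)$ measurements suffice at order one when the jumps are well separated. Pnevmatikakis [9] computes the threshold for monotone signals under a monotonicity constraint.

The closest work is that of Guntuboyina et al. [10], who bound the Gaussian width of the same cones at every integer order. Their upper bound already involves the sum of $\ell^{1-2\alpha}$ over sign-changing and end gaps of length $\ell$, so the quantity $\Psi^-$ below is essentially theirs. They obtain $O(s\log(en/s))$ when those gaps have length at least a constant times $n/s$, and they show that the logarithm is needed at order one. Random supports violate this length condition.

Ortelli and van de Geer [11] analyze higher-order TV denoising through vectors that interpolate the signs and keep a margin elsewhere. Our upper bound uses this idea. Quadratic margins are also familiar from super-resolution [12], and our treatment of adjacent variations follows Gale's evenness condition [13].

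### B. Contribution

We give matching upper and lower bounds on the statistical dimension, with no separation assumption and no logarithmic gap. They cover all positive integer orders and all fractional orders above $1/2$, apart from a discrete set. We use them to find the threshold for random variations. We also show that the logarithm in the bound of [10] for separated variations is necessary at order two and can be removed at every integer order from three on.

### C. Outline of the paper

Section II collects facts from convex geometry. Section III states the formula, and Section IV applies it to random variations. Section V concludes. The proofs are in the appendices.

### D. Notation

We put $H=\alpha-\frac12$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$, unless stated otherwise. We write $\Delta_yf(i)=f(i+y)-f(i)$ and $\Delta=\Delta_1$. For an integer interval $J$, its cardinality is $|J|$, and $\|f\|_J=\max_J|f|$. Divided differences are written $f[x_0,\dots,x_j]$. The vector $g$ is standard Gaussian.

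## II. Convex Geometry

### A. Statistical Dimension

A closed convex cone $\mathcal C$ with polar $\mathcal C^\circ$ has statistical dimension $\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)$. We write $\delta(x)$ for the statistical dimension of the descent cone of $\|\Omega\cdot\|_1$ at $x$. The polar of this cone is the conic hull of the subdifferential.

We use two Gaussian inequalities. Royen's correlation inequality [14] gives $\mathbb P(g\in\bigcap_j\mathcal K_j)\ge\prod_j\mathbb P(g\in\mathcal K_j)$ for closed symmetric convex sets. Talagrand's transport inequality [15] gives $\mathbb E\operatorname{dist}^2(g,\mathcal K)\le2\log(1/\mathbb P(g\in\mathcal K))$. Hence, if $M$ closed symmetric convex sets each have probability at least $1/2$, then
$$\mathbb E\operatorname{dist}^2\Big(g,\bigcap_{j\le M}\mathcal K_j\Big)\le 2M\log2. \tag{1}$$

### B. Linear Inverse Problems and Sample Complexity

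Suppose that the null space of $A$ is Haar distributed with codimension $m$, as it is for a Gaussian matrix. Call $\mathsf P_\alpha$ successful if $x$ is its unique solution. By [4, Theorems 6.1 and 7.1],
$$\begin{aligned}m\ge2\delta(x)&\ \Longrightarrow\ \mathbb P(\text{success})\ge1-4e^{-m/32},\\ m\le\delta(x)/2&\ \Longrightarrow\ \mathbb P(\text{success})\le4e^{-\delta(x)/64}.\end{aligned}$$
It therefore suffices to estimate $\delta(x)$.

## III. Main result

The formula has one term for each way in which variations can meet.

**Definition 1** (Opposite-sign and same-sign costs). Let $\mathcal S\neq\emptyset$ be the support of $\Omega x$, let $s=|\mathcal S|$, and put $\sigma_i=\operatorname{sgn}(\Omega x)_i$ on $\mathcal S$. Put $\sigma_i=0$ on the set $\mathcal B=\{N+1,\dots,n\}$ of deleted rows. Extend $\mathcal S$, $\mathcal B$ and $\sigma$ periodically.

A *gap* is a pair $a<b$ of successive points of $\mathcal S\cup\mathcal B$. It is *sign-changing* if $\sigma_a\ne\sigma_b$. Let $\mathcal G$ be the set of sign-changing gaps with $1\le a\le n$, and define
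$$\Psi^-=\Bigg(\sum_{(a,b)\in\mathcal G}\Big(\frac n{b-a}\Big)^{2\alpha-1}\Bigg)^{1/(2\alpha)}.$$
Put $k=\lceil(2\alpha-1)/4\rceil$, so that $2k-2<H\le2k$. Let $\rho(i)$ be the least integer $r\ge1$ such that $[i-r,i+r]$ contains $k$ pairwise non-adjacent variations of one sign. Define
$$\Psi^+=\sum_{i=1}^n\frac1{\rho(i)} .$$

For example, take $\alpha=1$, $n=20$ and $N=19$, with variations at $4,5,11,12$ of signs $+,+,-,+$. The sign-changing gaps have lengths $6,1,8,4$. The gap of length one is a consecutive variation with opposite signs in the terminology of [5]. The last two gaps record the distances to the ends.

For $\alpha\le5/2$ we have $k=1$. Then $\Psi^+\asymp\sum\log(1+D)$, where $D$ runs over the cyclic distances between successive variations.

**Theorem 1.** *Let $\alpha>1/2$. Every $x$ with $\Omega x\ne0$ satisfies*
$$s+\Psi^-\ \lesssim\ \delta(x)\ \lesssim\ \Psi^++\Psi^- .$$
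*If $\alpha\notin\{5/2,9/2,13/2,\dots\}$, and in particular if $\alpha$ is an integer, then*
$$\delta(x)\ \asymp\ \Psi^++\Psi^- .$$

**Proof sketch.** The statistical dimension measures the energy needed to push a Gaussian process of smoothness $H$ into a strip $[-t,t]$ while pinning it to $t\sigma_i$ at the variations. Confinement costs about $nt^{-1/H}$, and a sign-changing gap of length $\ell$ costs about $t^2\ell^{-2H}$. Balancing these gives $\Psi^-$.

Near $j$ non-adjacent variations of one sign, the distance to the wall of the strip can grow like a polynomial of degree $2j$. If $2j<H$, this margin absorbs the noise at all smaller scales. If $2j>H$, each scale has a constant cost, and $\Psi^+$ counts these scales. Appendices A–C give the full proof.

*Discussion.* Three consequences follow directly.

1. **Separated variations.** Suppose that every gap with an endpoint in $\mathcal S$ has length at least $\kappa n/s$, and allow constants to depend on $\kappa$. Then $\Psi^-\lesssim s$. For $k\ge2$ we also have $\rho\gtrsim n/s$. Hence
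$$\delta(x)\asymp\begin{cases}s\log(en/s),&1/2<\alpha<5/2,\\ s,&\alpha>5/2.\end{cases}\tag{2}$$
Thus third-order TV recovers a discrete quadratic spline with $s$ separated knots from $O(s)$ Gaussian measurements, on a grid of any size.

2. **Adjacent variations of one sign.** Let $\alpha\in\{3,4\}$. Suppose that $x$ has just two variations, both positive, at distance $\ell\le n/4$ in the middle half of the signal. Then $\delta(x)\asymp1$ for $\ell=1$, while $\delta(x)\asymp\log(n/\ell)$ for $\ell\ge2$. Moving a variation by one sample changes the threshold by a factor of order $\log n$.

3. **Worst case.** We always have $\Psi^+\lesssim s\log(en/s)$ and $|\mathcal G|\le s+1$. For $s\ge2$, the largest value of $\delta(x)$ therefore has order $s^{1/(2\alpha)}n^{1-1/(2\alpha)}$. Consecutive variations with alternating signs attain this order.

**Remark 1** (Prior work). Consider denoising $x$ by projection onto $\{z:\|\Omega z\|_1\le\|\Omega x\|_1\}$, the constrained trend filter of [10]. Its expected squared error divided by the noise variance is at most $\delta(x)$, and tends to $\delta(x)$ as the noise vanishes [16]. So (2) removes the logarithm from the risk bound of [10] for separated knots at orders $3,4,\dots$, and shows that it must stay at order two.

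## IV. Random Variations

Choose the support uniformly among the $s$-subsets of $\{1,\dots,N\}$, as in the experiments of [5], and give it independent fair signs. Let $x$ be any signal with this pattern. Such a signal always exists if $N<n$. If $N=n$, it exists unless all signs agree, an event of probability $2^{1-s}$. Define
$$\widehat m_\alpha=\begin{cases}s\log(en/s),&1/2<\alpha\le1,\\[2pt] s\min(s,n/s)^{1-1/\alpha}+s\log(en/s),&1<\alpha<5/2,\\[2pt] s\min(s,n/s)^{1-1/\alpha},&\alpha>5/2.\end{cases}$$

**Theorem 2.** *Let $\alpha>1/2$, $\alpha\neq5/2$, and $0<\eta<1$. There are $c,C,s_0>0$, depending only on $\alpha$ and $\eta$, such that for $s_0\le s\le N/2$,*
$$\mathbb P\big(c\,\widehat m_\alpha\le\delta(x)\le C\,\widehat m_\alpha\big)\ge1-\eta .$$
*For $\alpha=5/2$, the same holds with the third expression as the lower bound and the second as the upper bound.*

In particular, for every $\alpha>1$ and $s\ge\sqrt n$,
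$$\delta(x)\asymp s^{1/\alpha}n^{1-1/\alpha}.$$
This is the value of $\Psi^-$ produced by about $s^2/n$ sign-changing gaps of length one. At order two it equals $\sqrt{sn}$, so a typical piecewise linear signal is as hard to recover as the worst piecewise constant signal. For $s<\sqrt n$, the closest opposite pair lies at distance about $n/s^2$ and produces the term $s^{2-1/\alpha}$ on its own.

| Variations | $\frac12<\alpha\le1$ | $1<\alpha<\frac52$ | $\alpha>\frac52$ |
|---|---|---|---|
| Separated | $s\log(en/s)$ | $s\log(en/s)$ | $s$ |
| Random, $s\ge\sqrt n$ | $s\log(en/s)$ | $n(s/n)^{1/\alpha}$ | $n(s/n)^{1/\alpha}$ |
| Worst case | $n(s/n)^{1/(2\alpha)}$ | $n(s/n)^{1/(2\alpha)}$ | $n(s/n)^{1/(2\alpha)}$ |

*Table I. Order of the number of measurements that $\mathsf P_\alpha$ needs.*

## V. Conclusion

Two explicit quantities determine the order of the TV phase transition. They show that ordinary TV is the highest order at which random variations are recovered at the usual compressed sensing rate. They also show that orders above $5/2$ recover separated variations with no logarithmic oversampling. We have not computed leading constants or treated $\alpha\le1/2$. At $\alpha=5/2,9/2,\dots$, the correct form of the same-sign term remains open.

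## Appendix A: Preliminaries

Let $\hat f$ be the unitary Fourier transform, with frequencies $\omega\in\frac{2\pi}n\mathbb Z\cap(-\pi,\pi]$. Define
$$\mathcal E(f)=\|\Gamma^Tf\|_2^2=\sum_\omega|2\sin(\omega/2)|^{2\alpha}|\hat f(\omega)|^2,\qquad Z=Z_g=(\Gamma^T)^\dagger g,$$
$$\mathcal U_t=\{u\in\mathbb R^n:\ \|u\|_\infty\le t,\ \ u=t\sigma\text{ on }\mathcal S\cup\mathcal B\}.$$
The polar of the descent cone is $\bigcup_{t\ge0}\Gamma^T\mathcal U_t$. The range of $\Gamma^T$ is the orthogonal complement of the constants, so
$$\delta(x)=1+\mathbb E\min_{t\ge0,\ u\in\mathcal U_t}\mathcal E(u-Z).\tag{3}$$
All proofs use only (3), so they apply to every nonempty sign pattern. The polar cone lies in a subspace of dimension at most $n-s+1$. Hence
$$\delta(x)\ge\max(1,s-1)\ge s/2.\tag{4}$$
If a linear functional $\lambda$ vanishes on constants, then $\lambda(Z)$ is a centered Gaussian variable with
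$$\operatorname{Var}\lambda(Z)=\sup_{\mathcal E(f)>0}\lambda(f)^2/\mathcal E(f).\tag{5}$$
Finally, for integers $x_0<\dots<x_j$, the number $j!\,f[x_0,\dots,x_j]$ is a convex combination of the values $\Delta^jf(i)$ with $x_0\le i\le x_j-j$. This is the refinement formula for divided differences [17]. It gives
$$|f[x_0,\dots,x_j]|\le\|\Delta^jf\|_{[x_0,x_j]}.\tag{6}$$

Put $\nu=\lceil\alpha\rceil+1$.

**Lemma 1.** *Let $\beta\in\{0,H\}$, and let $R:\mathbb R\to[1,\infty)$ be $n$-periodic and $1$-Lipschitz. If a smooth $n$-periodic function $f$ satisfies $|f|\lesssim R^\beta$ and $|f^{(\nu)}|\lesssim R^{\beta-\nu}$, then*
$$\mathcal E(f)\lesssim\sum_{i=1}^nR(i)^{2\beta-2\alpha}.$$

*Proof.* For $0<|\omega|\le\pi$, the interval $[\pi/(2|\omega|),\pi/|\omega|]$ contains $\gtrsim1/|\omega|$ integers $y$. Each satisfies $|2\sin(y\omega/2)|\ge1$. Parseval's identity therefore gives
$$\mathcal E(f)\lesssim\sum_{i=1}^n\sum_{y\ge1}|\Delta_y^\nu f(i)|^2y^{-1-2\alpha}.$$
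For $y\le R(i)/(2\nu)$, the derivative bound gives $|\Delta_y^\nu f(i)|\lesssim y^\nu R(i)^{\beta-\nu}$. For larger $y$, the size bound gives $|\Delta^\nu_yf(i)|\lesssim y^\beta$. Sum over $y$, using $\beta<\alpha<\nu$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. For $1\le w\le n/2$, let $\chi_{a,w}$ be the periodization of $\chi((\cdot-a)/w)$. Lemma 1 with $\beta=0$ and $R=w+\operatorname{dist}(\cdot,a+n\mathbb Z)$ gives
$$\mathcal E(\chi_{a,w})\lesssim w^{-2H}.\tag{7}$$

**Lemma 2.** *Let $q=2k-2$. For every integer interval $J$ there is a polynomial $P_J$ of degree at most two, depending linearly on $g$, such that*
$$\mathbb E\|\Delta^qZ-P_J\|_J\lesssim|J|^{H-q}.$$

*Proof.* Put $w=|J|$ and $h=H-q\in(0,2]$. The process $\Delta^qZ$ is stationary, with spectral weight $\asymp n^{-1}|\omega|^{-1-2h}$ at each $\omega\ne0$. Split it as $Y_1+Y_2$, where $Y_1$ carries the frequencies $|\omega|\le1/w$.

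At most $n\theta/\pi$ nonzero frequencies satisfy $|\omega|\le\theta$. Summing over dyadic frequency ranges, and using $\min(1,y^2)\le|y|^h$, gives
$$\operatorname{Var}\Delta^3Y_1(i)\lesssim w^{2h-6},\qquad\operatorname{Var}Y_2(i)\lesssim w^{2h},\qquad\operatorname{Var}\big(Y_2(i)-Y_2(j)\big)\lesssim w^h|i-j|^h.$$
The last two estimates and Dudley's entropy bound give $\mathbb E\|Y_2\|_J\lesssim w^h$.

Let $P_J$ interpolate $Y_1$ at the left endpoint of $J$ and the next two integers. The discrete Taylor formula gives $\|Y_1-P_J\|_J\le w^2\sum_J|\Delta^3Y_1|$. The expectation of the right side is $\lesssim w^h$. ∎

**Lemma 3.** *Let $0\le q<H<p$, where $q,p$ are integers depending only on $\alpha$. Consider a finite family of linear functionals $\lambda$, each with a scale $r\in\{1,2,4,\dots\}$ and an integer interval $J$ with $|J|\ge r$. Assume that, at each scale, these intervals and their translates by $n\mathbb Z$ cover every integer $O(1)$ times. Assume also that*
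$$|\lambda(f)|\lesssim r^{-H}\min\big\{r^q\|\Delta^qf\|_J,\ r^p\|\Delta^pf\|_J,\ r^p|J|\,\|\Delta^{p+1}f\|_J\big\}.\tag{8}$$
*Then $\sum_\lambda\lambda(f)^2\lesssim\mathcal E(f)$ for all $f\in\mathbb R^n$.*

*Proof.* Each $\lambda$ vanishes on constants. Up to a constant, write $f=\sum_Lf_L$ over $L=1,2,4,\dots$, where $f_L$ carries the frequencies $\pi/(2L)<|\omega|\le\pi/L$.

For any $F$, averaging over $\min(|J|,L)$ consecutive points of $J$ that include a maximizer of $|F|$ gives
$$\min(|J|,L)\,\|F\|_J^2\lesssim\sum_J\big(F^2+L^2(\Delta F)^2\big).$$
Apply this to $F=\Delta^jf_L$ and sum over the intervals of one scale $r$:
$$\sum_J\min(|J|,L)\,\|\Delta^jf_L\|_J^2\lesssim L^{2\alpha-2j}\mathcal E(f_L).$$
If $L\le r$, use the first bound in (8). If $L>r$, use the second bound when $|J|\ge L$ and the third when $|J|<L$. In the last case, note that $|J|^2\le L\min(|J|,L)$. We obtain
$$\sum_{\lambda\text{ of scale }r}\lambda(f_L)^2\lesssim\min\big\{(L/r)^{2(H-q)},(r/L)^{2(p-H)}\big\}\,\mathcal E(f_L).$$
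The factor decays geometrically in $|\log_2(L/r)|$. Minkowski's inequality in $L$, followed by Young's convolution inequality over the dyadic scales, bounds the whole sum by a constant times $\sum_L\mathcal E(f_L)=\mathcal E(f)$. ∎

## Appendix B: Proof of the upper bound in Theorem 1

**Step 1: A local scale.** Put $M=\max(1,\Psi^-)$ and $\xi=n/M$. Since $|\mathcal G|\le n$, we have $1\le\xi\le n$. For real $y$ let
$$\zeta(y)=\min\big(b-a+\operatorname{dist}(y,[a,b])\big),$$
where the minimum is over all sign-changing gaps in $\mathbb Z$. Put $\zeta=\infty$ if there are none. Since $2\alpha>1$,
$$\sum_{i=1}^n\zeta(i)^{-2\alpha}\lesssim\sum_{(a,b)\in\mathcal G}(b-a)^{-2H}\le M\xi^{-2H}.\tag{9}$$
Extend $\rho$ piecewise linearly and put $R=\min(\xi,\rho,\zeta)$. This function is periodic and $1$-Lipschitz, and $1\le R\le n$. We have $1/R\le1/\xi+1/\rho+\xi^{2H}\zeta^{-2\alpha}$. Also $\Psi^+\ge1/k$, because $\rho\le kn$. Hence
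$$M\le\Phi:=\sum_{i=1}^n\frac1{R(i)}\lesssim\Psi^++\Psi^-.$$
We will prove that $\delta(x)\lesssim\Phi$.

**Step 2: A covering.** Call an integer $i$ *crowded* if $R(i)\le80k$. A period contains at most $80k\Phi$ crowded integers.

Choose a maximal periodic set $\mathcal A$ of uncrowded integers $a$ for which the intervals $[a-R(a)/100,\,a+R(a)/100]$ are disjoint. Put $w_a=R(a)/20$ and $I_a=[a-w_a,a+w_a]$. By maximality and the Lipschitz property, every uncrowded integer lies within $w_a/2$ of some $a\in\mathcal A$.

On $I_a$ we have $R\asymp w_a$. The disjointness above then shows that the $I_a$ have bounded overlap. Each contributes $\gtrsim1$ to the sum of $1/R$, so $\mathcal A$ has $\lesssim\Phi$ points per period. All choices below are made periodically.

The variations in $I_a$ have one sign, since otherwise $\zeta(a)\le3w_a<R(a)$. They do not include $k$ pairwise non-adjacent points, since $w_a<\rho(a)$. Cover them from left to right, each time covering the first uncovered variation $j$ by the pair $\{j,j+1\}$. This uses at most $k-1$ disjoint pairs.

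Since $w_a>4k$, we can add disjoint pairs of adjacent integers from $I_a$ until there are exactly $k-1$. Let $\mathcal N_a$ be their union. It has $q=2k-2$ points, all in $J_a=[a-w_a,a+w_a+1]\cap\mathbb Z$.

**Step 3: A margin and a sign profile.** Define
$$Q_a(y)=\prod_{j\in\mathcal N_a}\frac{y-j}{w_a},\qquad W(y)=\sum_{a\in\mathcal A}w_a^H\,\chi\Big(\frac{y-a}{w_a}\Big)Q_a(y).$$
For integers $i,j$ we have $(i-j)(i-j-1)\ge0$. Thus every summand of $W$ is nonnegative on $\mathbb Z$ and vanishes on $\mathcal S$. Bounded overlap gives $|W^{(j)}|\lesssim R^{H-j}$ for $0\le j\le\nu$.

Let $v$ equal $\sigma$ on $\mathcal S\cup\mathcal B$. On each gap, join the two end values by a rescaled copy of a fixed smooth monotone step that is constant near its ends. Then $|v|\le1$ and $|v^{(j)}|\lesssim\zeta^{-j}$ for $1\le j\le\nu$. If there is no sign-changing gap, $v$ is constant. Lemma 1, (9) and the product rule give
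$$\xi^{2H}\mathcal E(v)\lesssim M,\qquad\mathcal E(vW)\lesssim\Phi.\tag{10}$$

**Step 4: Fitting the noise inside the margin.** Let $\mathcal V$ be the subspace of vectors $g'\in\mathbb R^n$ such that:

- $Z_{g'}$ vanishes on $\mathcal B$, at all crowded integers, and on every $\mathcal N_a$;
- every polynomial $P_{J_a}$ of Lemma 2, computed from $g'$, is zero.

The codimension of $\mathcal V$ is $\lesssim\Phi$. Consider the seminorms
$$|g|_a=w_a^{q-H}\|\Delta^qZ_g-P_{J_a}\|_{J_a}.$$
Let $g^\circ$ be the orthogonal projection of $g$ onto $\mathcal V$. Jensen's inequality and Lemma 2 give $\mathbb E|g^\circ|_a\le\mathbb E|g|_a\lesssim1$. So there is $K=K(\alpha)$ with $\mathbb P(|g^\circ|_a\le K)\ge\frac12$ for every $a$.

Put $\mathcal K=\{g'\in\mathcal V:|g'|_a\le K\text{ for all }a\}$. Applying (1) inside $\mathcal V$ yields
$$\mathbb E\operatorname{dist}^2(g,\mathcal K)=\operatorname{codim}\mathcal V+\mathbb E\operatorname{dist}^2(g^\circ,\mathcal K)\lesssim\Phi.\tag{11}$$

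Let $g'$ be the point of $\mathcal K$ nearest to $g$, and put $z=Z_{g'}$. We claim that $|z|\le KW$ on $\mathbb Z$. This is clear at crowded integers and on each $\mathcal N_a$. For any other $i$, choose $a$ with $|i-a|\le w_a/2$. Since $z$ vanishes on $\mathcal N_a$, Newton's formula and (6) give
$$|z(i)|=\big|z[\mathcal N_a\cup\{i\}]\big|\,w_a^qQ_a(i)\le Kw_a^HQ_a(i)\le KW(i).$$

**Step 5: The feasible vector.** Put $t=K\max_{\mathbb Z}W\lesssim\xi^H$ and
$$u=(t-KW)v+z.$$
The claim gives $|u|\le t$. On $\mathcal S$ we have $W=z=0$, and on $\mathcal B$ we have $v=z=0$. Hence $u\in\mathcal U_t$. Moreover,
$$\mathcal E(u-Z_g)\lesssim t^2\mathcal E(v)+\mathcal E(vW)+\|g'-g\|_2^2.$$
Equations (3), (10) and (11) give $\delta(x)\lesssim\Phi$. ∎

## Appendix C: Proof of the lower bounds in Theorem 1

The bound $\delta(x)\gtrsim s$ is (4).

### 1. The opposite-sign term

We may assume $\Psi^-\ge4(\nu+2)$, since $\delta(x)\ge1$. Let $\xi$ now be the power of two in $[n/\Psi^-,2n/\Psi^-)$. Then $\xi\ge1$ and $(\nu+2)\xi\le n/2$.

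We use two families of functionals. Each member has coefficients of $\ell_1$ norm $\lesssim r^{-H}$, is supported on an interval of length $\asymp r$, and annihilates polynomials of degree at most $\nu$. The discrete Taylor formula then gives (8) with $q=0$ and $p=\nu$.

The first family has the single scale $\xi$:
$$\lambda_j(f)=\xi^{-H}\Delta_\xi^{\nu+1}f(j\xi),\qquad1\le j\le n/\xi .$$
Testing (5) on $\chi_{j\xi,\xi}$ and using (7) gives $\operatorname{Var}\lambda_j(Z)\gtrsim1$. Let $X$ be the number of $j$ with $|\lambda_j(Z)|\ge2^{\nu+1}+1$. Then
$$X\le\Psi^-,\qquad\mathbb EX\gtrsim\Psi^-.$$

For the second family, let $L_0,\dots,L_\nu$ be the Lagrange basis for the nodes $0,\dots,\nu$. Fix an integer $B=B(\alpha)\geq1$ with $\sum_j|L_j(1/B)-L_j(0)|\le\frac12$. For $(a,b)\in\mathcal G$ with $\ell=b-a$, put
$$\mu_{a}(f)=\ell^{-H}\Big(f(b)-\sum_{j=0}^\nu L_j(1/B)\,f(a+jB\ell)\Big).$$
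Its scale is the power of two in $(\ell/2,\ell]$. Gaps have disjoint interiors, so the supporting intervals at each scale have bounded overlap. Thus Lemma 3 applies to both families.

For $u\in\mathcal U_t$,
$$|\mu_a(u)|\ge\ell^{-H}\big(|u(b)-u(a)|-t/2\big)\ge t\ell^{-H}/2 .$$
Put $Y=\sum_a\mu_a(Z)^2$. By Lemma 3 and (5), $\mathbb EY\lesssim|\mathcal G|\le s+1$.

Now take any $t\ge0$ and $u\in\mathcal U_t$. If $t\le\xi^H$, then $|\lambda_j(u)|\le2^{\nu+1}$, and Lemma 3 gives $\mathcal E(u-Z)\gtrsim X$. If $t>\xi^H$, it gives
$$\mathcal E(u-Z)+Y\gtrsim\sum_a\mu_a(u)^2\gtrsim\xi^{2H}\sum_{(a,b)\in\mathcal G}(b-a)^{-2H}\ge\Psi^-\ge X.$$
Minimize over $t$ and $u$, and take expectations. This gives $\delta(x)+s\gtrsim\Psi^-$, and (4) gives $\delta(x)\gtrsim\Psi^-$.

### 2. The same-sign term

Assume $\alpha\notin\{5/2,9/2,\dots\}$, so that $2k-2<H<2k$. Define $\rho_+$ like $\rho$, using positive variations only. By symmetry between the signs, it suffices to prove $\sum_{i=1}^n1/\rho_+(i)\lesssim\delta(x)$. This is trivial if there is no positive variation, and it follows from (4) if every index is one.

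**Reduction to gaps.** From each maximal run of consecutive positive variations, keep the first, third, fifth and so on. Enumerate the resulting periodic set as $\dots<\tau_j<\tau_{j+1}<\cdots$. Its points are pairwise non-adjacent. Every positive variation is a kept point or the right neighbor of one. So the window of radius $\rho_+(i)+1$ about $i$ contains $k$ kept points.

Put $D_j=\tau_{j+1}-\tau_j$ and $d_j=\tau_j-\tau_{j-k+1}+1$. For $\tau_j<i\le\tau_{j+1}$, the window contains both $\tau_j$ and $\tau_{j+1}$, or all of $\tau_{j-k+1},\dots,\tau_j$, or all of $\tau_{j+1},\dots,\tau_{j+k}$. Therefore
$$\frac1{\rho_+(i)}\lesssim\frac1{D_j}+\frac1{d_j+i-\tau_j}+\frac1{d_{j+k}+\tau_{j+1}-i}.$$
Summing over a period gives
$$\sum_{i=1}^n\frac1{\rho_+(i)}\lesssim s+\sum_j\log\Big(1+\frac{D_j}{d_j}\Big)+\sum_j\log\Big(1+\frac{D_j}{d_{j+k}}\Big).\tag{12}$$
We bound the first sum on the right. The second is handled by the reflected argument.

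**The functionals.** Take each $j$ in a period and each power of two $r$ with $d_j\le r\le D_j/2$. Define nodes $x_0<\dots<x_{2k+1}$ by
$$(x_1,x_3,\dots,x_{2k+1})=(\tau_{j-k+1},\dots,\tau_j,\tau_{j+1}),$$
$$x_0=x_1-r,\qquad x_{2l}=x_{2l-1}+1\quad(1\le l<k),\qquad x_{2k}=\tau_j+r.$$
Put $J=[x_0,x_{2k+1}]$ and
$$\begin{aligned}\lambda(f)&=r^{2k-H}\big(f[x_0,\dots,x_{2k}]-f[x_1,\dots,x_{2k+1}]\big)\\&=-r^{2k-H}(x_{2k+1}-x_0)\,f[x_0,\dots,x_{2k+1}].\end{aligned}\tag{13}$$
These functionals have three properties.

*They are nonpositive on every $\mathcal U_t$.* The coefficient of $f(x_l)$ has sign $(-1)^l$, and the coefficients sum to zero. A vector $u\in\mathcal U_t$ equals $t$ at the odd-indexed nodes and is at most $t$ elsewhere. Hence $\lambda(u)=\lambda(u-t)\le0$.

*They satisfy Lemma 3 with $q=2k-2$ and $p=2k$.* The second and third bounds in (8) follow from the two lines of (13) and from (6). For the first bound, apply the recursion for divided differences twice to each term in the first line. The denominators are
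$$x_{2k}-x_0,\quad x_{2k}-x_1,\quad x_{2k-1}-x_0,\quad x_{2k+1}-x_1,\quad x_{2k+1}-x_2,$$
and all are at least $r$. So (6) gives $|\lambda(f)|\lesssim r^{q-H}\|\Delta^qf\|_J$. At a fixed scale, $J\subset[\tau_j-2r,\tau_{j+1}]$ and $D_j\ge2r$, which gives bounded overlap.

*They have $\operatorname{Var}\lambda(Z)\gtrsim1$.* The function $f=\chi_{x_{2k},r}$ is nonnegative and vanishes at every kept point. So $\lambda(f)$ is at least the coefficient of $f(x_{2k})$. Since $x_{2k}-x_0\le3r$, this coefficient is at least $3^{-2k}r^{-H}$. Now use (5) and (7).

For every $t\ge0$ and $u\in\mathcal U_t$, the first two properties give
$$\mathcal E(u-Z)\gtrsim\sum_\lambda\lambda(Z-u)^2\ge\sum_\lambda\max(\lambda(Z),0)^2.$$
By the third property and (3), $\delta(x)$ is at least a constant times the number of functionals. That number is at least $\sum_j\max(\log_2(D_j/d_j)-2,\,0)$. Together with (4), this bounds the right side of (12) by a constant times $\delta(x)$. ∎

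## Appendix D: Proof of Theorem 2

Constants in the final estimates may depend on $\eta$. We use a bounded number of events, each of which can be given probability arbitrarily close to one by adjusting $c$, $C$ and $s_0$.

**Reduction to independent variations.** Adding a variation shrinks every $\mathcal U_t$, so it cannot decrease (3). Give each index in $\{1,\dots,N\}$ an independent uniform label in $[0,1]$ and a fair sign, and let $\mathcal S$ consist of the indices with the $s$ smallest labels. With probability tending to one as $s\to\infty$, the $s$th smallest label lies between $s/(2N)$ and $2s/N$. It therefore suffices to treat patterns in which each index is independently a variation with probability $\theta\asymp s/n$.

**The term $\Psi^+$.** A union bound gives $\mathbb P(\rho(i)\le r)\lesssim\min(1,r\theta)^k$. Hence
$$\mathbb E\Psi^+\lesssim n\sum_{r\ge1}\frac{\min(1,r\theta)^k}{r^2}\lesssim\begin{cases}s\log(en/s),&k=1,\\ s,&k\ge2.\end{cases}$$
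Markov's inequality gives the corresponding upper bounds in probability.

For the lower bound when $k=1$, take $\asymp s$ disjoint blocks of length $\lceil1/\theta\rceil$. Each independently contains a variation with probability at least $1-1/e$. Each block that does contributes $\gtrsim\log(e/\theta)$ to $\Psi^+$. So $\Psi^+\gtrsim s\log(en/s)$ with high probability.

**Upper bound on $\Psi^-$.** For every $\ell$, the expected number of gaps in $\mathcal G$ of length $\ell$ is at most $n\theta^2+2\theta\lesssim s^2/n$.

Suppose $\alpha\le1$, so that $2H\le1$. Separating the gaps longer than $n/s$ from the others gives
$$\mathbb E(\Psi^-)^{2\alpha}\lesssim s^{1+2H}+\frac{s^2}n\sum_{\ell\le n/s}\Big(\frac n\ell\Big)^{2H}\lesssim s^{2\alpha}\log(en/s).$$
Thus $\Psi^-\lesssim s\log^{1/(2\alpha)}(en/s)\le s\log(en/s)$ with high probability.

Suppose $\alpha>1$, so that $2H>1$. Put $\ell_0=\max(1,\varepsilon n/s^2)$ for a small $\varepsilon>0$. With probability $1-O(\varepsilon)$, no gap in $\mathcal G$ is shorter than $\ell_0$. The expected contribution of the other gaps to $(\Psi^-)^{2\alpha}$ is at most a constant times
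$$\frac{s^2}n\sum_{\ell\ge\ell_0}\Big(\frac n\ell\Big)^{2H}\lesssim s^2(n/\ell_0)^{2\alpha-2}.$$
Markov's inequality gives $\Psi^-\lesssim s\min(s,n/s)^{1-1/\alpha}$ with high probability.

**Lower bound on $\Psi^-$ for $\alpha>1$.** Fix a large constant $T$, assume $s\ge T$, and put $w=\lceil Tn/s^2\rceil+1$. Then $w\theta\lesssim1$, uniformly in $T$. Take $\lfloor N/w\rfloor$ disjoint blocks of length $w$. Each independently contains variations of both signs with probability $\gtrsim(w\theta)^2$.

The number of such blocks is binomial, with mean $\gtrsim ws^2/n\ge T$. For large $T$, it is at least half its mean with high probability. Each such block contains a sign-changing gap shorter than $w$. Hence
$$(\Psi^-)^{2\alpha}\gtrsim\frac{ws^2}n\Big(\frac nw\Big)^{2\alpha-1}\gtrsim s^2\min(n,s^2)^{2\alpha-2},$$
that is, $\Psi^-\gtrsim s\min(s,n/s)^{1-1/\alpha}$.

**Conclusion.** For $\alpha<5/2$, insert these estimates into $\delta(x)\asymp\Psi^++\Psi^-$. For $\alpha>5/2$, we have $\Psi^+\lesssim s$, so the general bounds of Theorem 1 match, even at the exceptional orders. For $\alpha=5/2$, those same bounds give the last assertion of Theorem 2. ∎
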